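# PROBABILITY INEQUALITIES WITH THE EXACT EXPONENT FOR GENERALIZED *L*-STATISTICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider functionals of centered uniform order statistics that are Lipschitz with respect to a monotone norm. The probability that such a functional exceeds by $x$ both its mean and its value at the origin is at most $\exp\{-J+C\sqrt J\log(2+J)\}$. Here $J=J(x)$ is the Kullback–Leibler rate of the norm and $C$ is an absolute constant. For some linear functional in the class the probability is at least $e^{-J}/(37(1+J))$. Thus the exponent is asymptotically exact as $J\to\infty$, uniformly in the sample size, the norm, and the level. We also prove an explicit Bernstein inequality that strengthens the Borisov–Baklanov inequality for generalized $L$-statistics.

## 1. Introduction

Let $X_{n:1}\le\dots\le X_{n:n}$ be the order statistics of $n$ independent random variables uniformly distributed on $[0,1]$. Put $N=n+1$, $G_i=\sqrt N(X_{n:i}-i/N)$, and $G=(G_1,\dots,G_n)$. This paper concerns the generalized $L$-statistics

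$$A_n=\sum_{i=1}^n h_{ni}(G_i)\tag{1}$$

with measurable kernels such that

$$|h_{ni}(z)|\le a_{ni}+b_{ni}|z|^m,\qquad m\ge1,\quad a_{ni}\ge0,\quad b_{ni}>0.\tag{2}$$

Under this condition Borisov and Baklanov [1, Theorem 1] proved that

$$\mathbf P\{A_n\ge y\}\le4\exp\Big\{-\frac{(y/2-\Lambda)^{2/m}-2\beta y^{1/m}}{2(B^2+Hy^{1/m})}\Big\},\tag{3}$$

where

$$\Lambda=\sum_{i}a_{ni},\quad \beta=\frac{c_m}{\sqrt N}\Big(\sum_i i^{m/2}b_{ni}\Big)^{1/m},\quad B^2=\frac2N\sum_{j=1}^n\Big(\sum_{i\ge j}b_{ni}\Big)^{2/m},\quad H=\frac1{\sqrt N}\Big(\sum_ib_{ni}\Big)^{1/m},$$

and $c_m$ is an explicit constant. Samples from the exponential law were treated in [2]. The parameter $B^2$ is a sum of second moments of norms. It may exceed the actual variance by an unbounded factor, as it does for the Anderson–Darling weights.

Exact exponents for $L$-statistics are known from limit theorems on large and moderate deviations [3–5], in which the limiting functional and the scale of deviations are prescribed. For linear functionals of Dirichlet vectors, sharp nonasymptotic bounds were obtained in [6]. For nonlinear functionals, the concentration inequalities for the exponential measure [7] and the infimum convolution inequalities [8] lose a constant factor in the exponent.

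The strongest general result for norms that we know is due to Zhang [9], who compared the weak and strong moments of every log-concave vector. Write $M=\mathbf E\|G\|$. His Proposition 2.3 gives, for every norm and every $r>1$,

$$\mathbf P\Big\{\|G\|\ge\frac{rM}{r-1}+x\Big\}\le\inf_{\lambda>0}\,\sup_{u}\big(e^{-\lambda x}\,\mathbf Ee^{\lambda u(G)}\big)^{1/r},$$

where $u$ ranges over the dual unit ball. Here the loss in the exponent becomes small only when the shift is a large multiple of $M$.

Our purpose is to obtain the shift $M$ and the exact exponent together, as in the Gaussian inequality of Borell [10]. We do this for all monotone norms, with a remainder that depends neither on $n$ nor on $M$. The result extends to Lipschitz functionals, with a proviso on the centering in the extreme tail. For nonmonotone norms it is false, even for convex functionals (Remark 2).

The proofs start from a known transport inequality with the Bregman cost [11, 12]. Augeri [13] used its analog for the exponential measure to compare suprema with exponential tilts, and we follow that idea. Her bound contains the expected supremum of a nonlinear image of the index set. The new step is to estimate the corresponding error by the rate alone, using the order structure and the monotonicity of the norm.

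## 2. Statement of the Main Results

**2.1. Lipschitz functionals of centered order statistics.** A norm on $\mathbb R^n$ is *monotone* if $\|z\|\le\|z'\|$ whenever $|z_i|\le|z_i'|$ for all $i$. A function $f$ is *1-Lipschitz* if $|f(z)-f(z')|\le\|z-z'\|$. Let $\mathbf 1_{\ge j}\in\mathbb R^n$ be the indicator of $\{j,\dots,n\}$. With the convention $z_0=z_N=0$, put

$$M=\mathbf E\|G\|,\qquad H=N^{-1/2}\|\mathbf 1_{\ge1}\|,\qquad \sigma=\max\Big\{\|z\|:\ N\sum_{j=1}^N(z_j-z_{j-1})^2\le1\Big\},$$

$$J(x)=\inf\Big\{-\sum_{j=1}^N\log\big(1+\sqrt N(z_j-z_{j-1})\big):\ \|z\|\ge x\Big\}.\tag{4}$$

The infimum is over those $z$ for which all the logarithms are defined. If there are none, then $J(x)=\infty$ and $\|G\|<x$ almost surely.

The number $\sigma^2$ is the weak variance, in the given norm, of the Brownian bridge observed at the points $i/N$. The rate $J(x)$ is close to $x^2/(2\sigma^2)$ when $Hx$ is small compared with $\sigma^2$; see (16). Throughout, $C$ denotes absolute positive constants, which may differ from place to place.

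**Theorem 1.** *Let the norm be monotone, let $x>0$, and let $J=J(x)<\infty$.*

(a) *For every 1-Lipschitz function $f$,*

$$\mathbf P\big\{f(G)\ge\max(\mathbf Ef(G),f(0))+x\big\}\le\exp\big\{-J+C\sqrt J\log(2+J)\big\}.\tag{5}$$

*If $J\le2N$, the maximum in (5) can be replaced by $\mathbf Ef(G)$.*

(b) *There is a linear 1-Lipschitz function $f$ such that*

$$\mathbf P\{f(G)\ge x\}\ge\frac{e^{-J}}{37(1+J)}.\tag{6}$$

For convex $f$ we have $\mathbf Ef(G)\ge f(0)$, so (5) bounds deviations from the mean at all levels. Part (b) follows from the usual Cramér change of measure and is close in spirit to [6]. It shows that the term $-J$ in (5) is exact for each monotone norm. We do not know whether the order of the remainder is optimal, and our proof gives a large value of $C$. The next assertion has explicit constants.

**Theorem 2.** *Let the norm be monotone, and put*

$$V=\min\Big\{\sigma^2+2\sigma H,\ \frac1N\sum_{j=1}^n\|\mathbf 1_{\ge j}\|^2\Big\}.$$

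*Then for every 1-Lipschitz function $f$ and $0<\lambda<1/H$,*

$$\log\mathbf Ee^{\lambda(f(G)-\mathbf Ef(G))}\le\frac{\lambda^2V}{2(1-\lambda H)}.\tag{7}$$

*Consequently, for all $s,x>0$,*

$$\mathbf P\{f(G)-\mathbf Ef(G)\ge\sqrt{2Vs}+Hs\}\le e^{-s},\qquad \mathbf P\{f(G)-\mathbf Ef(G)\ge x\}\le\exp\Big\{-\frac{x^2}{2(V+Hx)}\Big\}.\tag{8}$$

Neither coefficient in $\sqrt{2Vs}+Hs$ can be reduced. For the first, take $f(z)=N^{-1}\sum z_i$ and $\|z\|=N^{-1}\sum|z_i|$, and apply the central limit theorem. For the second, take $f(z)=\sqrt Nz_1$ and $\|z\|=\sqrt N|z_1|+N^{-1}\sum_{i>1}|z_i|$. Then $H\to1$, $V$ is bounded, and $f(G)+1$ is asymptotically standard exponential.

REMARK 1. The maximum in (5) cannot always be dropped. Take the Euclidean norm and $n\ge2$, and let $z^*$ be a point of largest norm $x^*$ in the support of $G$. For $f(z)=-\|z-z^*\|$ we have $f(z^*)-\mathbf Ef(G)>x^*$. Hence $\mathbf P\{f(G)-\mathbf Ef(G)\ge x^*\}>0$, whereas $J(x)\to\infty$ as $x\uparrow x^*$.

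REMARK 2. Without monotonicity Theorem 1(a) fails. There are norms for which $J(x)\to x^2/2$ as $n\to\infty$, and convex 1-Lipschitz functions for which $f(G)$ is asymptotically normal with variance greater than 1. The example is given in Section 3.4.

**2.2. Generalized $L$-statistics.** We now take the norm

$$\|z\|=\Big(\sum_{i=1}^nb_{ni}|z_i|^m\Big)^{1/m}.$$

Then $H$ is the same as in (3), and $V\le B^2/2$.

**Corollary 1.** *Let (2) hold, let $x>0$, and let $J=J(x)<\infty$. Then*

$$\mathbf P\{A_n\ge\Lambda+(M+x)^m\}\le\exp\{-J+C\sqrt J\log(2+J)\}.\tag{9}$$

*For the extremal kernels $h_{ni}(z)=a_{ni}+b_{ni}|z|^m$,*

$$\frac{e^{-J}}{37(1+J)}\le\mathbf P\{A_n\ge\Lambda+x^m\}\le\exp\Big\{-J+C\sqrt J\log(2+J)+\frac{CJM}{x}\Big\}.\tag{10}$$

In particular, the logarithm of the probability in (10) is equivalent to $-J(x)$ as $x/M\to\infty$, however $n$, $m$, and the weights vary.

**Corollary 2.** *Let (2) hold. If $y>\Lambda+M^m$ and $x=(y-\Lambda)^{1/m}-M$, then*

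$$\mathbf P\{A_n\ge y\}\le\exp\Big\{-\frac{x^2}{2(V+Hx)}\Big\}.\tag{11}$$

*Whenever $y\ge2\Lambda$ and the right-hand side of (3) is less than 1, inequality (11) applies and its right-hand side is at most a quarter of that of (3). Moreover, for $r\ge1$ and $p=rm$,*

$$(\mathbf E|A_n|^r)^{1/r}\le\Lambda+\Big(M+\sqrt{2V}\,\Gamma(1+p/2)^{1/p}+H\,\Gamma(1+p)^{1/p}\Big)^m.\tag{12}$$

The coefficients of $\sqrt V$ and $H$ in (12) grow as $\sqrt p$ and $p$. The corresponding orders in [1, Theorem 2] are $p$ and $p^2$.

As a first special case, take the Anderson–Darling weights: $m=2$, $\Lambda=0$, and $b_{ni}=N/(i(N-i))$. Here $B^2\sim2\log n$ and $\beta\to\infty$, so (3) becomes trivial for each fixed $y$. On the other hand, $M<1$ and $H^2\sim2n^{-1}\log n$. Also $\sigma^2=1/2$, because the positive vector $z_i=i(N-i)$ solves $N(2z_i-z_{i-1}-z_{i+1})=2b_{ni}z_i$ and is therefore the principal eigenvector. Thus

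$$\mathbf P\{A_n\ge(1+x)^2\}\le\exp\Big\{-\frac{x^2}{1+2H(\sqrt2+x)}\Big\}.$$

The right-hand side tends to $e^{-x^2}$, which has the logarithmic asymptotics of the limiting Anderson–Darling tail.

Next take $m=2$ and $b_{ni}=N^3/(i(N-i))^2$. Then $H<3$, and $\sigma\le4$ by Hardy's inequality, while $M\sim\sqrt{2\log n}$. So (9) and (11) give information on deviations from $M$ that are much smaller than $M$ itself.

Finally, suppose that each $h_{ni}$ is Lipschitz with constant $b_{ni}$. Then $A_n$ is a 1-Lipschitz function of $G$ for the norm with $m=1$, and (8) bounds both tails of $A_n-\mathbf EA_n$. So does the right-hand side of (5) when $J\le2N$. By (6), classical $L$-statistics are extremal in this class and range, up to the remainder in (5).

## 3. Proofs of the Main Results

**3.1. Passage to the spacings.** Let $\Sigma=\{\zeta\in(0,\infty)^N:\sum\zeta_j=N\}$. The vector with coordinates $\xi_j=N(X_{n:j}-X_{n:j-1})$, where $X_{n:0}=0$ and $X_{n:N}=1$, is uniform on $\Sigma$. For $\zeta,\omega\in\Sigma$ and $r>0$ put

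$$S_i(\zeta)=\sum_{j\le i}(\zeta_j-1),\qquad \ell(r)=r-1-\log r,$$

$$I(\zeta)=-\sum_j\log\zeta_j=\sum_j\ell(\zeta_j),\qquad K(\omega,\zeta)=\sum_j\omega_j\log\frac{\omega_j}{\zeta_j}.$$

Write $S=(S_1,\dots,S_n)$, $\|z\|_0=N^{-1/2}\|z\|$, and $F(\zeta)=f(N^{-1/2}S(\zeta))$. Then $f(G)=F(\xi)$ and $J(x)=\inf\{I(\zeta):\|S(\zeta)\|_0\ge x\}$.

Let $\mathscr D$ be the set of $v\in\mathbb R^N$ such that $\sum v_j=0$ and

$$\sum_{i=1}^n|v_i-v_{i+1}|\,|z_i|\le\|z\|_0\quad\text{for all }z\in\mathbb R^n.$$

Since the norm is monotone, the vectors $(v_i-v_{i+1})_{i\le n}$ with $v\in\mathscr D$ form the dual unit ball of $\|\cdot\|_0$. Summation by parts gives $\sum_i(v_i-v_{i+1})S_i(\zeta)=\langle v,\zeta\rangle$. Hence

$$\|S(\zeta)\|_0=\max_{v\in\mathscr D}\langle v,\zeta\rangle,\qquad F(\zeta)-F(\omega)\le\max_{v\in\mathscr D}\langle v,\zeta-\omega\rangle,\qquad \sigma^2=\max_{v\in\mathscr D}\sum_jv_j^2.\tag{13}$$

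Also $\max_jv_j-\min_jv_j\le H$ for $v\in\mathscr D$, and so $|v_j|\le H$.

Suppose that the numbers $\eta_j=\mathrm{const}-\lambda v_j$ are positive. Expanding the inequality $\sum\omega_j\ell(\zeta_j\eta_j/\omega_j)\ge0$, we obtain

$$K(\omega,\zeta)\ge\lambda\langle v,\zeta-\omega\rangle-\sum_j\omega_j\ell(\eta_j).\tag{14}$$

We will often use the bound $\ell(1-u)\le u^2/(2(1-|u|))$ for $|u|<1$.

Let $\nu_1,\nu_2,\dots$ be independent standard exponential variables and $\nu=(\nu_1,\dots,\nu_N)$. We can realize $\xi$ as $N\nu/\sum_{j\le N}\nu_j$. This vector is independent of the sum, so $\mathbf E(\nu\mid\xi)=\xi$. Therefore

$$\mathbf E\Psi(\xi)\le\mathbf E\Psi(\nu)\quad\text{for convex }\Psi.\tag{15}$$

We also note that

$$\frac{x^2}{2(\sigma^2+Hx)}\le J(x)\le\frac{x^2}{2(\sigma^2-Hx)},\tag{16}$$

the second inequality being valid for $Hx<\sigma^2$. For the first, use (14) with $\omega_j=1$, $\eta_j=1-\lambda v_j$, and $\lambda=x/(\sigma^2+Hx)$. For the second, take $\zeta_j=1+xv_j/\sigma^2$, where $v$ attains the last maximum in (13).

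The following lemma is the dual form of the Bregman transport inequality [11, 12] in logarithmic coordinates; compare [13, Proposition 2.1]. We include the proof, which follows the method of [11].

**Lemma 1.** *Let $D\subset\Sigma$ be a Borel set, $g$ a continuous function on $\Sigma$, and $\gamma$ an integrable function on $\Sigma$. If $K(\omega,\zeta)\ge g(\zeta)+\gamma(\omega)$ for all $\omega\in\Sigma$ and $\zeta\in D$, then*

$$\mathbf E\big(e^{g(\xi)};\,\xi\in D\big)\le e^{-\mathbf E\gamma(\xi)}.$$

PROOF. By inner regularity we may assume that $D$ is compact. Identify $\Sigma$ with $\mathbb R^n$ by $\zeta_j(y)=Ne^{y_j}/\sum_ke^{y_k}$, where $y_N=0$. The Jacobian is proportional to $\prod_j\zeta_j$. So in these coordinates $\xi$ has density $e^{-W}$ with $W(y)=I(\zeta(y))+\mathrm{const}$. We have $\partial_jW=\zeta_j-1$, the Hessian of $W$ is at most $N$ times the identity, and

$$W(y')-W(y)-\langle\nabla W(y),y'-y\rangle=K(\zeta(y),\zeta(y')).$$

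Put $\rho(y)=\frac N2\max_{y'\in D}|y-y'|^2$. This function is integrable against $e^{-W}$. For $y'\in D$ and $0<\varepsilon<1$, Taylor's formula gives

$$W((1-\varepsilon)y+\varepsilon y')\le(1-\varepsilon)W(y)+\varepsilon W(y')-\varepsilon g(y')-\varepsilon\gamma(y)+\varepsilon^2\rho(y).$$

By the Prékopa–Leindler and Jensen inequalities,

$$1\ge\Big(\mathbf Ee^{\frac{\varepsilon}{1-\varepsilon}(\gamma-\varepsilon\rho)}\Big)^{1-\varepsilon}\big(\mathbf E(e^g;D)\big)^{\varepsilon}\ge\Big(e^{\mathbf E\gamma-\varepsilon\mathbf E\rho}\,\mathbf E(e^g;D)\Big)^{\varepsilon}.$$

Raise this to the power $1/\varepsilon$ and let $\varepsilon\to0$. The lemma is proven.

**3.2. Proof of Theorem 2.** Put

$$Q(\omega)=\max_{v\in\mathscr D}\min_{\kappa\in\mathbb R}\sum_j\omega_j(v_j-\kappa)^2=\max_{v\in\mathscr D}\frac1N\sum_{j<k}\omega_j\omega_k(v_j-v_k)^2.$$

The minimizing $\kappa$ is a weighted mean of the $v_j$, so $|v_j-\kappa|\le H$. From (13) and (14) with $\eta_j=1-\lambda(v_j-\kappa)$ we get

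$$K(\omega,\zeta)\ge\lambda F(\zeta)-\lambda F(\omega)-\frac{\lambda^2Q(\omega)}{2(1-\lambda H)}.$$

By Lemma 1 with $D=\Sigma$, inequality (7) will follow once we show that $\mathbf EQ(\xi)\le V$.

Taking $\kappa=v_N$ and using $|v_j-v_N|\le\|\mathbf 1_{\ge j}\|_0$ and $\mathbf E\xi_j=1$, we obtain $\mathbf EQ(\xi)\le\sum_j\|\mathbf 1_{\ge j}\|_0^2$. This is the second term in the definition of $V$.

For the first term, replace every difference $v_i-v_{i+1}$ by its absolute value. This keeps $v$ in $\mathscr D$, after recentering, and does not decrease any $|v_j-v_k|$. So it suffices to consider nonincreasing $v$, and we take $\kappa=0$. For $\varepsilon>0$ put

$$Y_\varepsilon(\omega)=\max_{0\le i\le N}\sum_{j\le i}(\omega_j-1-\varepsilon),$$

and define $Y'_\varepsilon$ in the same way with the coordinates reversed. The sequence $(v_j^+)^2$ is nonincreasing, the sequence $(v_j^-)^2$ is nondecreasing, and both are bounded by $H^2$. Summation by parts yields

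$$\sum_j\omega_jv_j^2\le(1+\varepsilon)\sigma^2+H^2\big(Y_\varepsilon(\omega)+Y_\varepsilon'(\omega)\big).$$

By Kingman's inequality [14], the supremum of a random walk whose steps have mean $-\varepsilon$ and variance 1 has expectation at most $1/(2\varepsilon)$. Since $Y_\varepsilon$ and $Y'_\varepsilon$ are convex, (15) gives $\mathbf EQ(\xi)\le(1+\varepsilon)\sigma^2+H^2/\varepsilon$. Choosing $\varepsilon=H/\sigma$ proves (7).

The bounds (8) follow from (7) by the exponential Chebyshev inequality [15, Section 2.4]. Theorem 2 is proven.

Letting $\lambda\to0$ in (7), we also obtain

$$\operatorname{Var}f(G)\le V\le(\sigma+H)^2.\tag{17}$$

**3.3. Proof of Theorem 1.** Write $t=J(x)$. By (16), $t>0$. For $t\le1$ the upper bound is trivial if $C\ge1/\log2$. We first prove two lemmas valid for all $t$, then treat the ranges $1\le t\le2N$ and $t>2N$, and finally prove (6).

**Lemma 2.** *We have $x\le NH$ and $Ht\le2x(1+t/N)$. If $t\le2N$, then $Ht\le6x$ and $\sigma\sqrt t\le4x$.*

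PROOF. The first inequality holds because $t<\infty$ and $|S_i|\le N$ on $\Sigma$.

Put $\theta=1-e^{-t/N}$. Consider the two points of $\Sigma$ obtained from $(1-\theta,\dots,1-\theta)$ by adding $\theta N$ to the first or to the last coordinate. Both satisfy $I<t$, and hence $\|S\|_0<x$. Their vectors $S$ differ by $\theta N\mathbf 1_{\ge1}$. Thus $\theta NH\le2x$, and it remains to use $\theta N\ge t/(1+t/N)$.

Let $t\le2N$. Then $Ht\le6x$. If $Hx\le\sigma^2/2$, then (16) gives $\sigma^2t\le x^2$. Otherwise $\sigma^2t\le2xHt\le12x^2$. The lemma is proven.

The first assertion of the next lemma is a form of the Lagrange duality of empirical likelihood [16]. What matters for us is that the bounds are uniform over $\mathscr D$.

**Lemma 3.** *For every $v\in\mathscr D$ there is $\lambda>0$ such that the numbers $\eta_j=1+\lambda(x/N-v_j)$ are positive and*

$$\sum_j\log\eta_j=t,\qquad\sum_j\frac1{\eta_j}\le N,\qquad\sum_j\ell(1/\eta_j)\le t.\tag{18}$$

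*Moreover, $R=\max_j\eta_j$ satisfies*

$$0<\log R\le5(1+t/N).\tag{19}$$

*If $t\le2N$, then $R\le C$ and $\lambda\le Ct/x$.*

PROOF. Put $u_j=x/N-v_j$ and $\phi(\lambda)=\sum\log(1+\lambda u_j)$. This function is concave, $\phi(0)=0$, and $\phi'(0)=x>0$.

If all $u_j\ge0$, then $\phi$ increases to infinity. Otherwise $\phi$ attains its maximum at some $\lambda_*>0$. The numbers $\mu_j=1/(1+\lambda_*u_j)$ then satisfy $\sum\mu_ju_j=0$, whence $\sum\mu_j=N$ and $\langle v,\mu\rangle=x$. Thus $\phi(\lambda_*)=I(\mu)\ge t$.

In either case there is a least $\lambda>0$ with $\phi(\lambda)=t$. At this point $0\le\lambda\phi'(\lambda)=N-\sum1/\eta_j$. This gives the first two relations in (18), and they imply the third. Since $t>0$, we have $R>1$.

The formula $\ell(e^s)=s^2\int_0^1(1-u)e^{us}\,du$ shows that $\ell(r)/\ell(1/r)$ is increasing in $r$. Therefore

$$\lambda x=\sum_j(\eta_j-1)=t+\sum_j\ell(\eta_j)\le t\Big(1+\frac{\ell(R)}{\ell(1/R)}\Big)=\frac{t(R-1)^2}{R\,\ell(1/R)}.\tag{20}$$

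By Lemma 2 and (20),

$$R-1\le\lambda(x/N+H)\le2\lambda H\le4(1+t/N)\frac{\lambda x}t\le4(1+t/N)\frac{R-1}{\ell(1/R)}.$$

Hence $\ell(1/R)\le4(1+t/N)$, and (19) follows from $\log R\le1+\ell(1/R)$. If $t\le2N$, then $R\le e^{15}$, and (20) gives $\lambda x\le Ct$. The lemma is proven.

We record that, for $\zeta\in\Sigma$,

$$\langle v,\zeta\rangle\ge x\iff\sum_j\eta_j\zeta_j\le N.\tag{21}$$

*The range $1\le t\le2N$.* Put $d_i=\min(i,N-i)$ and $w_i=\log^2(ed_i)$ for $1\le i\le n$. For $U\subset\{1,\dots,N\}$, let $\partial U$ be the set of $i\le n$ such that exactly one of $i$ and $i+1$ belongs to $U$.

**Lemma 4.** *There is a function $Y\ge0$ on $\Sigma$ such that $\mathbf EY(\xi)\le C$ and, for all $U$ and all $\omega\in\Sigma$,*

$$\sum_{j\in U}(\omega_j-1)\le Y(\omega)\Big(|U|\sum_{i\in\partial U}w_i\Big)^{1/2}.$$

PROOF. Set $d_0=d_N=w_0=w_N=0$ and

$$Y=\max\frac{(S_q-S_p)^+}{\sqrt{(q-p)(w_p+w_q)}},$$

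where $0\le p<q\le N$ and $(p,q)\ne(0,N)$. For $|u|\le1/2$ we have $\log\mathbf Ee^{u(\nu_1-1)}=\ell(1-u)\le u^2$. So (15) gives

$$\mathbf E\exp\Big\{\frac{S_q(\xi)-S_p(\xi)}{2\sqrt{q-p}}\Big\}\le e^{1/4}.$$

At most $8k$ pairs have $\max(d_p,d_q)=k$. Hence, for $s\ge6$,

$$\mathbf P\{Y(\xi)\ge s\}\le\sum_{k\ge1}8k\,e^{1/4}(ek)^{-s/2}\le Ce^{-s/2},$$

and $\mathbf EY(\xi)\le C$.

The required inequality is trivial for the empty set and the full set. Any other $U$ splits into maximal intervals $(p,q]$. Their endpoints other than $0$ and $N$ are the elements of $\partial U$, each occurring once. Sum over these intervals and apply the Cauchy–Schwarz inequality. The lemma is proven.

We next estimate $\|w\|_0$. For $s\ge1$ and $k=\lceil s\rceil$, the vector $z_i=\min(d_i,k)$ has at most $2k$ nonzero increments, each of modulus 1. Thus $\|z\|_0\le\sigma\sqrt{2k}$. By monotonicity, the indicator of $\{i:d_i\ge s\}$ has $\|\cdot\|_0$-norm at most $\sigma\sqrt{2/s}$. Since

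$$w_i\le\log^2(et)\Big(1+\sum_{k\ge0}(k+2)^2\,\mathbf I\{d_i\ge2^kt\}\Big),$$

Lemma 2 yields

$$\|w\|_0\le C\Big(H+\frac\sigma{\sqrt t}\Big)\log^2(et)\le\frac{Cx}t\log^2(et).\tag{22}$$

Let $v\in\mathscr D$, and take $\lambda$ and $\eta$ from Lemma 3. Put $U_r=\{j:\eta_j\le r\}$ for $0<r<1$ and $U_r=\{j:\eta_j>r\}$ for $r\ge1$. Then $\ell(\eta_j)=\int_0^\infty|1-1/r|\,\mathbf I\{j\in U_r\}\,dr$. By Lemma 4 and the Cauchy–Schwarz inequality,

$$\sum_j(\omega_j-1)\ell(\eta_j)\le Y(\omega)\Big(\int_0^\infty(1-1/r)^2|U_r|\,dr\Big)^{1/2}\Big(\int_0^\infty\sum_{i\in\partial U_r}w_i\,dr\Big)^{1/2}.$$

By (18), the first integral equals

$$\sum_j\Big|\int_1^{\eta_j}\frac{(r-1)^2}{r^2}\,dr\Big|\le R\sum_j\int_1^{\eta_j}\frac{r-1}{r^2}\,dr=R\sum_j\ell(1/\eta_j)\le Ct.$$

By the definition of $\mathscr D$, Lemma 3, and (22), the second integral equals

$$\sum_iw_i|\eta_{i+1}-\eta_i|\le\lambda\|w\|_0\le C\log^2(et).$$

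We have thus shown that, simultaneously for all $v\in\mathscr D$,

$$\sum_j(\omega_j-1)\ell(\eta_j)\le C\,Y(\omega)\sqrt t\log(et).\tag{23}$$

Fix a real number $a$ and put $D=\{\zeta:F(\zeta)\ge a+x\}$. Given $\omega\in\Sigma$ and $\zeta\in D$, use (13) to choose $v\in\mathscr D$ with

$$\langle v,\zeta-\omega\rangle\ge x-(F(\omega)-a)^+.$$

Apply (14) with the corresponding $\lambda$ and $\eta$. By (20), $\lambda x-\sum\ell(\eta_j)=t$. Together with (23) this gives

$$K(\omega,\zeta)\ge t-\frac{Ct}x(F(\omega)-a)^+-C\,Y(\omega)\sqrt t\log(et).$$

The right-hand side does not depend on $\zeta$. Lemma 1 with $g=0$ therefore implies

$$\mathbf P\{f(G)\ge a+x\}\le\exp\Big\{-t+C\sqrt t\log(2+t)+\frac{Ct}x\,\mathbf E(f(G)-a)^+\Big\}.\tag{24}$$

For $a=\mathbf Ef(G)$, relation (17) and Lemma 2 bound the last term by $Ct(\sigma+H)/x\le C\sqrt t$. This proves part (a) for $t\le2N$.

*The range $t>2N$.* Since $f(G)-f(0)\le\|G\|$, it suffices to prove that

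$$\mathbf P\{\|G\|\ge x\}\le\exp\{-t+C\sqrt t\log(2+t)\}.\tag{25}$$

The vectors $\eta$ of Lemma 3 may now be very large. We show that they cannot oscillate much, so that a small family of vectors approximates all of them. Write $\mathrm{TV}(y)=\sum_{i\le n}|y_{i+1}-y_i|$.

**Lemma 5.** *Let $t>2N$, and let $\eta$ correspond to some $v\in\mathscr D$ as in Lemma 3. Then $\mathrm{TV}(\eta\wedge a)\le Ca$ for all $a\ge1$.*

PROOF. Put $T=\mathrm{TV}(\eta\wedge a)$. We may suppose that $T>8a$. Let $g$ be the nondecreasing vector with zero sum whose increments are the absolute values of those of $\eta\wedge a$. Then $|g_j|\le T$.

Let $p$ and $q$ be the first and the last index with $\eta_j<a$. We have $g_q-g_p\ge T-2a$, so that $g_p\le a-T/2$ or $-g_q\le a-T/2$. Let $\bar a\le a$ be the arithmetic mean of the numbers $\eta_j\wedge a$. For a suitable choice of the sign, the vector

$$\tilde\eta_j=(\eta_j-a)^++\bar a\pm g_j$$

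satisfies $\min_j\tilde\eta_j\le2a-T/2\le-T/4$.

Further, $\sum\tilde\eta_j=\sum\eta_j$ and $|\tilde\eta_{i+1}-\tilde\eta_i|\le|\eta_{i+1}-\eta_i|$. Hence $\tilde\eta_j=1+\lambda(x/N-\tilde v_j)$ for some $\tilde v\in\mathscr D$. Lemma 3, applied to $\tilde v$, provides $\theta>0$ such that

$$1+\theta(\tilde\eta_j-1)>0\quad\text{for all }j,\qquad\sum_j\log\big(1+\theta(\tilde\eta_j-1)\big)=t.$$

Positivity forces $\theta<4/T<1$. Consequently,

$$1+\theta(\tilde\eta_j-1)\le1+\theta(a+T)+\theta\eta_j\le e^2\max(1,\theta\eta_j).$$

Define $\alpha>0$ by $\log(1/\theta)=5\alpha(1+t/N)$. By (19), $\log^+(\theta\eta_j)\le(1-\alpha)^+\log^+\eta_j$. By (18),

$$\sum_j\log^+\eta_j=t+\sum_j\log^+(1/\eta_j)\le t+N.$$

Therefore $t\le2N+(1-\alpha)^+(t+N)$. As $t>2N$, this implies $\alpha<1$ and $\alpha(t+N)\le3N$. Thus $\log(1/\theta)\le15$ and $T\le4e^{15}$. The lemma is proven.

For $r\ge0$ put

$$\psi(r)=\min(r,1)+\log^+r=\int_1^\infty\frac{r\wedge a}{a^2}\,da,$$

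and let $y_j=\psi(\eta_j)$. Lemma 5 and (19) give

$$\max_jy_j=\psi(R)\le\frac{Ct}N,\qquad \mathrm{TV}(y)\le C\int_1^\infty\frac{a\wedge R}{a^2}\,da=C\psi(R)\le\frac{Ct}N.$$

Let $\varepsilon=\sqrt t/N$. Group the indices $j$ according to the integer part of $\varepsilon^{-1}\sum_{i<j}|y_{i+1}-y_i|$. This splits $\{1,\dots,N\}$ into at most $C\sqrt t$ intervals, on each of which $y$ oscillates by at most $\varepsilon$. On each interval let $\hat y_j$ be the largest multiple of $\varepsilon$ not exceeding the minimum of $y$ there. Put

$$\hat\eta_j=\max\{1/N,\psi^{-1}(\hat y_j)\}.$$

Each interval is described by its right endpoint and one of at most $C\sqrt t$ values. So, as $v$ runs over $\mathscr D$, the number of distinct vectors $\hat\eta$ is at most

$$(CN\sqrt t)^{C\sqrt t}\le\exp\{C\sqrt t\log(2+t)\}.\tag{26}$$

By (18), $\eta_j\ge1/N$. Hence $1/N\le\hat\eta_j\le\eta_j$ and $\psi(\eta_j)-\psi(\hat\eta_j)\le2\varepsilon$. With $p_j=\eta_j\wedge1$ and $\hat p_j=\hat\eta_j\wedge1$, it follows that

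$$\log^+\eta_j-\log^+\hat\eta_j\le2\varepsilon,\qquad p_j-\hat p_j\le2\varepsilon.$$

The inequality $s\le(1-e^{-s})(1+s)$, applied to $s=\log(p_j/\hat p_j)\in[0,\log N]$, gives $\log(p_j/\hat p_j)\le2\varepsilon\log(eN)/p_j$. Since $\sum1/p_j\le2N$ by (18), we conclude that

$$\sum_j\log\hat\eta_j\ge t-2\varepsilon N-4\varepsilon N\log(eN)\ge t-6\sqrt t\log(eN).\tag{27}$$

For a fixed positive vector $\hat\eta$,

$$\mathbf P\Big\{\sum_j\hat\eta_j\xi_j\le N\Big\}\le\prod_j\hat\eta_j^{-1}.\tag{28}$$

Indeed, multiplication of the coordinates by $\hat\eta_j$ multiplies volumes by $\prod\hat\eta_j$. It maps the cone with apex $0$ and base $\{\zeta\in\Sigma:\sum\hat\eta_j\zeta_j\le N\}$ into the cone with apex $0$ and base $\Sigma$.

If $\|G\|\ge x$, then by (13) and (21) one of the vectors $\hat\eta$ satisfies $\sum\hat\eta_j\xi_j\le N$. Now (25) follows from (26)–(28) and the union bound. Part (a) is proven.

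*The lower bound.* The sublevel sets of $I$ are compact. So there is $\mu\in\Sigma$ with $I(\mu)=t$ and $\|S(\mu)\|_0\ge x$. Choose $v\in\mathscr D$ with $\langle v,\mu\rangle\ge x$, and take $\eta$ from Lemma 3. Then $\sum\eta_j\mu_j\le N$ and $\prod\eta_j\mu_j=1$. The inequality of arithmetic and geometric means forces $\eta_j=1/\mu_j$.

The linear function $f(z)=\sqrt N\sum_i(v_i-v_{i+1})z_i$ is 1-Lipschitz, and $f(G)=\langle v,\xi\rangle$. By (21) and the substitution $\nu_j\mapsto\mu_j\nu_j$,

$$\mathbf P\{f(G)\ge x\}=\mathbf P\Big\{\sum_j(1-\eta_j)\nu_j\ge0\Big\}=e^{-t}\,\mathbf E(e^{-Z};Z\ge0),\qquad Z=\sum_j(\mu_j-1)\nu_j.$$

The variable $Z$ is centered, has a log-concave density, and has variance $s^2=\sum(\mu_j-1)^2>0$. The function $r\mapsto\ell(1+\sqrt r)$ is concave and vanishes at zero, and $\ell(1+|u|)\le\ell(1+u)$. Hence $\ell(1+s)\le\sum\ell(\mu_j)=t$, which implies $s\le\sqrt{2t}+t\le1+3t/2$.

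Put $P(u)=\mathbf P\{Z\ge u\}$. Grünbaum's inequality for centered log-concave laws [17, Lemma 5.4] states that $1/e\le P(0)\le1-1/e$. Cantelli's inequality gives $P(-2s)\ge4/5$. Thus $\log(P(-2s)/P(0))>2/9$. As $P$ is log-concave, $P(u)\le P(0)e^{-u/(9s)}$ for $u\ge0$. Therefore

$$\mathbf E(e^{-Z};Z\ge0)=\int_0^\infty e^{-u}(P(0)-P(u))\,du\ge\frac{1}{e(1+9s)}\ge\frac1{37(1+t)}.$$

Theorem 1 is proven.

**3.4. Proofs of the corollaries and of Remark 2.**

PROOF OF COROLLARY 1. By (2), $|A_n|\le\Lambda+\|G\|^m$, with equality for the extremal kernels. So (9) is (5) for $f=\|\cdot\|$, and the left inequality in (10) follows from (6). The right inequality is trivial for $J\le1$. It is (24) with $a=0$ for $1\le J\le2N$, and it follows from (25) for $J>2N$.

For the assertion after the corollary, note that the probability in (10) is at most $M/x$. So the left inequality in (10) forces $J\to\infty$ as $x/M\to\infty$.

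PROOF OF COROLLARY 2. Inequality (11) is (8) for $f=\|\cdot\|$. The first bound in (8) says that $\|G\|$ is stochastically dominated by $M+\sqrt{2V\nu_1}+H\nu_1$. Minkowski's inequality then gives (12).

To compare (11) with (3), we use the estimate $\mathbf E|\sum_{j\le i}(\nu_j-1)|^m\le c_m^mi^{m/2}$. For $m\ge2$ this is [1, (28)]. For $m<2$, where $c_m=1$, it is Lyapunov's inequality. By (15),

$$M\le\Big(\sum_ib_{ni}\mathbf E|G_i|^m\Big)^{1/m}\le\beta.$$

If $y\ge2\Lambda$ and the right-hand side of (3) is less than 1, then the numerator in (3) is positive. It follows that $(y-\Lambda)^{1/m}>2M$, so $x>0$. Moreover,

$$x^2\ge(y/2-\Lambda)^{2/m}-2\beta y^{1/m},\qquad V+Hx\le B^2+Hy^{1/m}.$$

The corollary is proven.

PROOF OF REMARK 2. Let $\mathscr D'$ consist of the vectors $v\in\mathbb R^N$ with $\sum v_j=0$, $\sum v_j^2\le1$, and $\max|v_j|\le N^{-1/4}$. Define a norm by

$$\|z\|_0=\max_{v\in\mathscr D'}\sum_i(v_i-v_{i+1})z_i.$$

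The proof of (16) uses only the first and last relations in (13) and the bound on $|v_j|$. For large $N$ it applies with $\sigma=1$ and with $N^{-1/4}$ in place of $H$. Thus $J(x)\to x^2/2$ for each $x$.

Consider the convex function

$$F_0(\zeta)=\frac1{14\sqrt N}\sum_j(\zeta_j^3-6)$$

on $\Sigma$, and let $v(\zeta)$ be the projection of its gradient onto the hyperplane $\sum v_j=0$. In probability,

$$\sum_jv_j(\xi)^2\to\frac{9\operatorname{Var}(\nu_1^2)}{196}=\frac{180}{196}<1,\qquad\max_j|v_j(\xi)|=O(N^{-1/2}\log^2N).$$

So $v(\xi)\in\mathscr D'$ with probability tending to 1. Put

$$F(\zeta)=\sup\{F_0(\omega)+\langle v(\omega),\zeta-\omega\rangle:\ \omega\in\Sigma,\ v(\omega)\in\mathscr D'\}.$$

This defines a convex 1-Lipschitz function $f$, and $F(\xi)=F_0(\xi)$ whenever $v(\xi)\in\mathscr D'$. By the delta method, $f(G)$ is asymptotically normal with mean zero and variance

$$\frac{\operatorname{Var}(\nu_1^3-18\nu_1)}{196}=\frac{360}{196}>1.$$

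Suppose that Theorem 1(a) held for these norms. Applied to $f$ and $-f$, it would show that $f(G)-\mathbf Ef(G)$ is tight, so that $\mathbf Ef(G)$ is bounded. The limiting normal law would then have upper tail at most $\exp\{-x^2/2+O(x\log x)\}$ as $x\to\infty$. This is impossible, since its variance exceeds 1.
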